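# Decay of the donor–acceptor coupling in a disordered bridge. Blue's function at a finite number of orbitals.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decay coefficient of a tight-binding bridge with random site energies can be computed by Blue's function (free convolution) when there are infinitely many orbitals per site. We prove that this value $\gamma_\infty$ determines the Lyapunov exponent $\gamma$ of the ordinary one-orbital Anderson chain up to an absolute factor: $c\,\gamma_\infty\le\gamma\le4\gamma_\infty$. This holds at every energy and for every law of i.i.d. site energies with a finite logarithmic moment. Both quantities are comparable to an explicit functional of that law. For $n$ orbitals with GOE or GUE site matrices, the mean of the Lyapunov exponents is comparable to $\gamma_\infty$, with constants independent of $n$, the energy and the noise intensity. For symmetric one-orbital laws it follows that stronger noise lowers $\gamma$ by at most an absolute factor. An example shows that it can lower $\gamma$, even inside the band.

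## 1. Introduction

An electron passing between a distant donor and acceptor makes use of the orbitals of the medium that separates them [2]. If the medium is modelled by a chain of $N$ units, the electronic factor in the transfer rate falls off as $e^{-2\gamma N}$. The theory then has to predict $\gamma$ from the statistics of the site energies.

Gudowska-Nowak, Papp and Brickmann [1] attacked this problem in Wegner's model [3], where each site carries $n$ orbitals. For $n\to\infty$ the site energies become free random variables [4,5], and the addition law for Blue's function [6] solves the model. Two assertions in [1] reach beyond that limit. The first is that the answer remains usable at finite $n$, because at $n=1$ it is the empirically successful coherent potential approximation (CPA). The second is that noise always increases $\gamma$. Here we determine in what sense these assertions hold.

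For $n=1$, Furstenberg's theorem [7] gives $\gamma>0$ but does not give its size. Closed formulas exist for special laws, such as Lloyd's Cauchy law [8]. For a fixed law multiplied by a coupling constant, there are expansions at weak coupling, with separate treatments of the band centre and the band edge [9–12], and estimates at strong coupling [13]. Shubin, Vakilian and Wolff [14] proved quantitative lower bounds that allow singular laws. Outside the band, weak noise is known to assist tunnelling [15].

For Gaussian site matrices, Drogin [16] has bounded the gaps between Lyapunov exponents from below. Yin [17] has found the bulk localization length for large $n$, up to an arbitrarily small power of $n$. The continuum white-noise model has been solved exactly in [18,19]. We know of no earlier estimate of $\gamma$ that has the right order uniformly in the law and in the energy.

We prove that Blue's function provides such an estimate. For $n=1$ the only assumption is a finite logarithmic moment, without which $\gamma$ is infinite. Discrete laws, heavy tails, dilute strong impurities, band edges and impurity bands are all covered with the same two constants. For Gaussian site matrices the estimate holds for all $n$, and there it concerns the mean Lyapunov exponent.

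The proof uses the stationary law of the surface Green function and its Dyson–Schmidt equation, in the complex form of Nieuwenhuizen [20]. For $n=1$, the key point is that $2\gamma$ is the amount by which one site of noise changes the logarithmic energy of this law. Fourier analysis of the stationary law goes back to [14,21], and energies of stationary measures are used in [22] to prove regularity. For Gaussian matrices we replace energy by entropy, following the idea of [7,16,23,24].

Section 2 defines the models and states the comparison theorems. Sections 3 and 4 bound $\gamma$ from above and from below. Section 5 brings in the free model and completes the proofs. Section 6 treats the dependence on the noise.

## 2. Bridge Hamiltonian, decay coefficient and Blue's function.

We take the hopping as the unit of energy, so that

$$(H_N\psi)_j=\psi_{j-1}+V_j\psi_j+\psi_{j+1},\qquad \psi_j\in\mathbb C^n,\quad \psi_0=\psi_{N+1}=0 .$$

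The $V_j$ are independent copies of a random Hermitian matrix $V$. Brackets denote the disorder average, and $\operatorname{tr}=n^{-1}\operatorname{Tr}$. We assume throughout that there is a probability measure $\mu$ such that

$$\langle f(V)\rangle=\Big(\int f\,d\mu\Big)\mathbf 1\quad\text{for bounded }f,\qquad \int\log(1+|x|)\,d\mu(x)<\infty. \tag{1}$$

Three models will occur.

- The *Anderson model* has $n=1$ and arbitrary $\mu$.
- In the *Gaussian model*, $V$ is real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with density proportional to $\exp(-\beta n\operatorname{Tr}V^2/4\sigma^2)$. Here $\langle\operatorname{tr}V^2\rangle\le2\sigma^2$.
- In the *rotated model*, $V=U\operatorname{diag}(x_1,\dots,x_n)U^*$, where $U$ is Haar unitary and the $x_i$ have law $\mu$, all independently.

Let $\nu$ be the density of states, that is, the limit of the mean eigenvalue distribution of $H_N$. As in [1], the decay coefficient is

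$$\gamma(z)=\int\log|z-x|\,d\nu(x).$$

At a real energy $\epsilon$, the Thouless formula [9,25] identifies $\gamma(\epsilon)$ with the Lyapunov exponent if $n=1$. In general it is the mean of the $n$ nonnegative Lyapunov exponents. The donor–acceptor coupling is carried by the corner block $G_{1N}$ of $(\epsilon-H_N)^{-1}$, and $|\det G_{1N}|=|\det(\epsilon-H_N)|^{-1}$.

Let $\nu_0$ be the arcsine law on $[-2,2]$. The addition law for Blue's function defines the free convolution $\nu_\infty=\nu_0\boxplus\mu$. We put

$$\gamma_\infty(z)=\int\log|z-x|\,d\nu_\infty(x).$$

To describe the size of these quantities, define for $a,b\in\mathbb R$ and $y>0$

$$q(b,y)=\int\log\Big(1+\frac{(x-b)^2}{y^2}\Big)d\mu(x),\qquad D(a,y)=\log\Big(1+\sqrt{(a^2+y^2-4)_+}\Big).$$

Call $b$ a *centre at scale* $y$ if $\partial_bq(b,y)=0$. A minimizer of $q(\cdot,y)$ always exists and is a centre. If $\mu$ is symmetric, $0$ is a centre at every scale. Set

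$$\Gamma(\epsilon)=\inf_{\substack{y>0\\ b\text{ a centre at scale }y}}\big\{D(\epsilon-b,y)+q(b,y)\big\},$$

and let $\Gamma_0(\epsilon)$ be the same infimum with $b=0$.

Below, $c$ and $C$ are positive absolute constants, and $A\asymp B$ means $cB\le A\le CB$.

**Theorem 1.** *In the Anderson model, for every $\mu$ with a finite logarithmic moment and every real $\epsilon$,*

$$c\,\Gamma(\epsilon)\le\gamma(\epsilon)\le4\gamma_\infty(\epsilon)\le40\,\Gamma(\epsilon). \tag{2}$$

*If $\mu$ is symmetric, $\Gamma$ may be replaced by $\Gamma_0$. Moreover, for every such $\mu$, symmetric or not,*

$$\inf_\epsilon\gamma(\epsilon)\asymp\iint\log\big(1+(x-x')^2\big)\,d\mu(x)\,d\mu(x'). \tag{3}$$

For the semicircle law of variance $\sigma^2$, the Green function $G$ of $\nu_\infty$ extends continuously to the real axis [26]. The exponent which [1] extracts from the averaged $G_{1N}$, and plots in its Fig. 2, is

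$$\kappa=-\log|\xi|,\qquad \xi+\xi^{-1}=\epsilon-\sigma^2G(\epsilon+i0),\quad|\xi|\le1 .$$

**Theorem 2.** *In the Gaussian model, for all $n\ge1$, $\sigma>0$ and real $\epsilon$,*

$$\gamma(\epsilon)\asymp\gamma_\infty(\epsilon)\asymp\kappa(\epsilon)\asymp\inf_{y>0}\big\{D(\epsilon,y)+\log(1+\sigma^2/y^2)\big\}, \tag{4}$$

*where $\gamma_\infty$ is computed from the semicircle law of variance $\sigma^2$.*

For example, if $\sigma\le1$ and $|\epsilon|\le2$, the last expression is comparable to $\sigma^2/(4-\epsilon^2+\sigma^{4/3})$.

## 3. Stationary Green function of the bridge.

Call the disorder *regular* if $V=V'+\chi\mathbf 1$, where $\chi$ is a real variable with a bounded density, independent of $V'$. The Gaussian model is regular, with $\chi=\operatorname{tr}V$.

Any model becomes regular if we add to each $V_j$ an independent scalar Cauchy variable of half-width $\eta$. The resolvent at $\operatorname{Im}z>0$ is bounded and analytic in each added variable in the lower half-plane. Hence $\nu$ is convolved with the Cauchy law [8], and $\gamma(\epsilon)$ is replaced by $\gamma(\epsilon+i\eta)$. The latter decreases to $\gamma(\epsilon)$ as $\eta\downarrow0$. The function $q$ is replaced by

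$$q_\eta(b,y)=q(b,y+\eta)+2\log(1+\eta/y). \tag{5}$$

Thus the new centres at scale $y$ are the old centres at scale $y+\eta$.

**Lemma 1.** *Let the disorder be regular and $\epsilon$ real. There is a random Hermitian matrix $m$, independent of $V$, with $\langle\log(1+\|m\|)\rangle<\infty$, such that $Y=\epsilon-V-m$ satisfies*

$$Y^{-1}\overset{d}{=}m,\qquad \gamma(\epsilon)=\langle\operatorname{tr}\log|Y|\rangle .$$

*If $V$ is real, so is $m$. If $\epsilon=0$ and $V\overset d=-V$, then $m\overset d=-m$.*

*Proof.* Put $m_0=0$, $Y_j=\epsilon-V_j-m_{j-1}$ and $m_j=Y_j^{-1}$. Then $\det(\epsilon-H_N)=\prod_j\det Y_j$.

Averaging over $\chi$ gives $\mathbb P(\|m_j\|>t)\le K/t$, with $K$ independent of $j$. So the laws of the $m_j$ are tight, and the variables $\log|\det Y_j|$ are uniformly integrable. The transition kernel is Feller, because $\epsilon-V-A$ is almost surely invertible for each fixed $A$. Any limit point of the Cesàro means of these laws is therefore stationary. It has the stated symmetries, and along the corresponding subsequence

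$$\frac1{nN}\langle\log|\det(\epsilon-H_N)|\rangle\to\langle\operatorname{tr}\log|Y|\rangle .$$

The left side also tends to $\gamma(\epsilon)$. Indeed, the Wegner estimate bounds the mean eigenvalue density uniformly in $N$, which controls the logarithm near $\epsilon$. The ordered eigenvalues of $H_N$ lie within $2$ of those of $\bigoplus V_j$, which by (1) controls it at infinity. ∎

For $z,w$ in the upper half-plane define

$$\ell(z)=\langle\operatorname{tr}\log|z-m|\rangle,\qquad g(z)=\langle\operatorname{tr}(z-m)^{-1}\rangle,$$

$$\tilde\ell(w)=\langle\operatorname{tr}\log|w+Y|\rangle,\qquad\tilde g(w)=\langle\operatorname{tr}(w+Y)^{-1}\rangle .$$

Since $|z-1/x|=|z|\,|x-1/z|/|x|$, Lemma 1 yields the Dyson–Schmidt equation and its derivative:

$$\gamma=\log|z|+\tilde\ell(-1/z)-\ell(z), \tag{6}$$

$$z\,g(z)-z^{-1}\tilde g(-1/z)=1. \tag{7}$$

At a distance of order $y$ from the real axis, the effect of the noise is of order $q$.

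**Lemma 2.** *Let $b$ be a centre at scale $y$, and put $a=\epsilon-b$, $q=q(b,y)$. Then*

$$|\tilde\ell(w)-\ell(w+a)|\le10q\qquad\text{for }\operatorname{Im}w\ge y/4,$$

$$|\tilde g(w)-g(w+a)|\le Cq/y\qquad\text{for }\operatorname{Im}w\ge2y/5.$$

*Proof.* Split $v=b-V$ into

$$v_1=\frac{y^2v}{y^2+v^2},\qquad v_2=\frac{v^3}{y^2+v^2}.$$

By (1) and the definition of a centre, $\langle v_1\rangle=0$.

Condition on $m$, and put $M=w+a-m$ and $f(B)=n^{-1}\log|\det(M+B)|$. For Hermitian $B$ we have $\|(M+B)^{-1}\|\le4/y$. Taylor's formula gives

$$|f(v_1)-f(0)-\operatorname{Re}\operatorname{tr}(M^{-1}v_1)|\le8y^{-2}\operatorname{tr}v_1^2,$$

and the linear term has mean zero.

Next apply the inequality $|\det(1+A)|\le\det(1+|A|)$ to the ratio $\det(M+v)/\det(M+v_1)$ and to its reciprocal. This gives

$$|f(v)-f(v_1)|\le\operatorname{tr}\log(1+4|v_2|/y).$$

The first claim follows because, for $x\ge0$,

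$$\frac{8x^2}{(1+x^2)^2}+\log\Big(1+\frac{4x^3}{1+x^2}\Big)\le10\log(1+x^2).$$

The second claim is the gradient estimate for the harmonic function $\tilde\ell(w)-\ell(w+a)$. ∎

**Proposition 1.** *Every model satisfying (1) has $\gamma(\epsilon)\le10\,\Gamma(\epsilon)$.*

*Proof.* Let $b$ be a centre at scale $y$, and put $a=\epsilon-b$. We show that $\gamma\le3D(a,y)+10q(b,y)$. It suffices to treat regular disorder: otherwise we apply the bound to the smoothed model at scale $y-\eta$, use (5), and let $\eta\to0$. Changing the signs of $\epsilon$ and $V$ if necessary, we assume $a\ge0$.

By (6) and Lemma 2, whenever $\operatorname{Im}(-1/z)\ge y/4$,

$$\gamma\le\log|z|+\frac{|a-z-1/z|}{\operatorname{Im}z}+10q. \tag{8}$$

If $y^2\le4(4-a^2)$, write $a=2\cos\theta$ and take $z=e^{i\theta}$. Then (8) gives $\gamma\le10q$.

Otherwise put $t=\sqrt{a^2+y^2-4}$. Then $t^2\ge3y^2/4$ and $|a^2-4|\le t^2$.

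If $t\le1$, take $z=1+it$. We have $\operatorname{Im}(-1/z)\ge t/2\ge y/4$ and $|a-z-1/z|\le3t^2/2$. So $\gamma\le2t+10q\le3\log(1+t)+10q$.

If $t>1$, comparison of the eigenvalues of $H_N$ with those of $\bigoplus V_j$ gives

$$\gamma\le\int\log(2+|\epsilon-x|)\,d\mu(x)\le\log(2+a+y)+q/2 .$$

Finally $2+a+y\le7t\le(1+t)^3$. ∎

## 4. Spreading of the Green function by the noise.

In this section the model is either Gaussian, or Anderson with regular disorder. We put

$$Q(y)=\log(1+\sigma^2/y^2)\qquad\text{or}\qquad Q(y)=\iint\log\Big(1+\frac{(x-x')^2}{y^2}\Big)d\mu(x)\,d\mu(x'),$$

respectively. By concavity, $Q(Ky)\ge K^{-2}Q(y)$ for $K\ge1$.

Let $\rho$ and $\tilde\rho$ be the mean eigenvalue distributions of $m$ and $-Y$. By regularity they have no atoms.

**Lemma 3.** *If an interval of length $R$ has mass at least $p$ under $\rho$ or $\tilde\rho$, then $\gamma\ge c(p)\,Q(R)$, where $c(p)>0$ depends only on $p$.*

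*Proof for the Anderson model.* If the interval is charged by $\tilde\rho$, conditioning on $V$ produces an interval of the same length with $\rho$-mass at least $p$. So we may assume that it is charged by $\rho$.

Let primes denote independent copies, and put $Z=m-m'$ and $W=V-V'$. From $|1/Y-1/Y'|=|Y-Y'|/|YY'|$ and Lemma 1,

$$2\gamma=\langle\log|Z+W|\rangle-\langle\log|Z|\rangle . \tag{9}$$

Both logarithms are integrable, because $Y$ has a bounded density and a finite logarithmic moment.

With $\phi(k)=\langle e^{-ikm}\rangle$, define

$$f_s(v)=\Big\langle\frac{s^2}{s^2+(Z+v)^2}\Big\rangle=s\int_0^\infty e^{-sk}|\phi(k)|^2\cos(kv)\,dk .$$

For nonzero reals $A,B$,

$$\log|A|-\log|B|=\int_0^\infty\Big(\frac{s^2}{s^2+B^2}-\frac{s^2}{s^2+A^2}\Big)\frac{ds}{s},$$

with an integrand of constant sign. Hence (9) becomes

$$2\gamma=\int_0^\infty\langle f_s(0)-f_s(W)\rangle\frac{ds}s . \tag{10}$$

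The Fourier representation shows that, for integers $j\ge1$,

$$0\le f_s(0)-f_s(jv)\le j^2\big(f_s(0)-f_s(v)\big).$$

Let $s\ge R$ and $v\ne0$. Then $f_s(0)\ge p^2/2$. Comparison of the sum with an integral gives $\sum_{j\ge1}f_s(jv)\le1+\pi s/|v|$. Therefore $f_s(jv)\le p^2/4$ for some $j\le\lceil4p^{-2}(1+\pi s/|v|)\rceil$, and

$$f_s(0)-f_s(v)\ge c(p)\frac{v^2}{v^2+s^2}.$$

Insert this in (10) and discard $s<R$. The claim follows from

$$\int_R^\infty\frac{v^2}{v^2+s^2}\frac{ds}s=\frac12\log(1+v^2/R^2).\qquad∎$$

*Proof for the Gaussian model.* Let $V_s$, $0\le s\le\sigma^2$, be a matrix Brownian motion independent of $m$, with $V_{\sigma^2}=V$. Put $X_s=m+V_s$.

By the Hoffman–Wielandt inequality, the mean eigenvalue distributions of $X_s$ and $X_0$ can be coupled with mean square distance at most $2s$. So if an interval has mass $p$ for one of them, its enlargement by $2\sqrt{s/p}$ on each side has mass at least $p/2$ for the other.

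We use the following result of [27]: for any deterministic $A$ of the same symmetry as $V$, the mean number of eigenvalues of $A+V$ in an interval $I$ is at most $Cn|I|/\sigma$. If our interval is charged by $\tilde\rho$, this gives $\sigma\le CR/p$. Then $\rho$ gives mass $p/2$ to an interval of length $C(p)R$. So we may again assume that the interval is charged by $\rho$. Let $x_0$ be its midpoint.

Let $h$ denote differential entropy on the space of matrices with scalar product $\operatorname{Tr}AB$. It is finite for $Y$, which has a bounded density and a finite logarithmic moment. Inversion has Jacobian $|\det Y|^{-\beta(n-1)-2}$. Lemma 1 therefore shows that $h(m)$ is finite and

$$h(X_{\sigma^2})-h(X_0)=\big(\beta(n-1)+2\big)n\gamma\le2n^2\gamma . \tag{11}$$

The function $h(X_s)$ is nondecreasing. The increment $\zeta=V_s-V_{s/2}$ has variance $\theta=s/(\beta n)$ in each orthonormal coordinate, and $h(X_s)-h(X_{s/2})$ is the mutual information of $\zeta$ and $X_s$.

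Let $F$ be a bounded smooth vector field with bounded derivative. The exponential of $\operatorname{Tr}\zeta F(X)-\frac\theta2\operatorname{Tr}F(X)^2$ has mean one when $\zeta$ and $X$ are independent. The variational inequality for relative entropy and Gaussian integration by parts thus give

$$h(X_s)-h(X_{s/2})\ge\theta\,\big\langle\operatorname{div}F(X_s)-\tfrac12\operatorname{Tr}F(X_s)^2\big\rangle .$$

Choose $F(X)=\lambda\arctan((X-x_0)/r)$, with $\lambda>0$ and $r=R+2\sqrt{s/p}$. In terms of the eigenvalues $x_i$ of $X$,

$$\operatorname{div}F=\sum_iF'(x_i)+\beta\sum_{i<j}\frac{F(x_i)-F(x_j)}{x_i-x_j}\ge\frac{\lambda J^2}{4r},$$

where $J$ counts the eigenvalues within $r$ of $x_0$. For $X=X_s$ we have $\langle J\rangle\ge pn/2$, and $\operatorname{Tr}F^2\le\pi^2\lambda^2n/4$. Optimizing over $\lambda$ gives

$$h(X_s)-h(X_{s/2})\ge c(p)\,n^2\frac{s}{R^2+s}.$$

Sum over $s=2^{-j}\sigma^2$, $j\ge0$. The sum of the fractions is at least $\log(1+\sigma^2/R^2)$, and (11) finishes the proof. ∎

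We now choose the scale at which the stationary law begins to concentrate. Lemma 3 controls the noise at that scale. Below it, the absence of concentration makes (6) and (7) effective.

**Proposition 2.** *There is $y\in(0,1]$ such that $Q(y)\le C\gamma$, and such that $D(\epsilon-b,y)\le C\gamma$ for every centre $b$ at scale $y$ with $q(b,y)\le2Q(y)$.*

*Proof.* Define

$$S(s)=\max_{\pi\in\{\rho,\tilde\rho\}}\ \sup_{x\in\mathbb R}\int\frac{s\,d\pi(t)}{|x+is-t|}.$$

This function is nondecreasing and $S(s)/s$ is nonincreasing, so $S$ is continuous. Since there are no atoms, $S(0+)=0$. Equation (7) at $z=i$ gives $S(1)\ge1/2$. Hence we can choose $y\le1$ with $S(y)=\delta:=1/16$. For $0<\operatorname{Im}z\le y$ we then have

$$|g(z)|,\ |\tilde g(z)|\le\frac{\delta}{\operatorname{Im}z},\qquad|g'(z)|\le\frac\delta{(\operatorname{Im}z)^2}. \tag{12}$$

For some $\pi$ and $x$, the integral defining $S(y)$ is at least $3\delta/4$. The points with $|t-x|>4y/\delta$ contribute at most $\delta/4$ to it. So an interval of length $8y/\delta$ has $\pi$-mass at least $\delta/2$, and Lemma 3 gives $Q(y)\le C\gamma$.

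Now let $b$ be as stated, so that $q=q(b,y)\le C\gamma$. As before we assume $a=\epsilon-b\ge0$. If $a^2-4\le-y^2$, then $D(a,y)=0$. Two cases remain.

*Near the band edge: $|a^2-4|\le y^2$.* Take $z=1+iy/2$ and $z'=a-1/z$. Both imaginary parts lie in $[2y/5,y/2]$. Also $|z-1/z|\le y$ and $|z'-z|\le3y^2/4$. By (12),

$$|z\,g(z)-z^{-1}g(z')|\le y|g(z)|+|g(z)-g(z')|\le2\delta+5\delta<\tfrac12 .$$

By (7) and Lemma 2, the left side is at least $1-Cq/y$. Hence $y\le Cq$, and $D(a,y)\le\sqrt2\,y\le C\gamma$.

*Outside the band: $a^2-4\ge y^2$.* Write $a=\lambda+1/\lambda$ with $\lambda>1$, so that $y\le\lambda-1/\lambda$. Take $z=\lambda+iy$ and $w=-1/z$. Then $\operatorname{Im}w=y/|z|^2$. Integrating (12) vertically and then using Lemma 2, we get

$$\tilde\ell(w)\ge\tilde\ell(\operatorname{Re}w+iy)-2\delta\log|z|\ge\ell(a+\operatorname{Re}w+iy)-10q-2\delta\log|z| .$$

Next, $0\le a+\operatorname{Re}w-\lambda\le y^2/\lambda$. Integrating (12) horizontally gives

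$$\ell(a+\operatorname{Re}w+iy)-\ell(z)\ge-\delta y/\lambda\ge-\delta(1-\lambda^{-2})\ge-2\delta\log\lambda .$$

Equation (6) now yields $(1-4\delta)\log\lambda\le\gamma+10q\le C\gamma$. Finally,

$$D(a,y)\le\log\big(1+\sqrt2(\lambda-1/\lambda)\big)\le3\log\lambda .\qquad∎$$

## 5. Comparison with the free model. Proofs of Theorems 1 and 2.

We use the addition law in its subordination form [28]. If $G$ is the Green function of $\nu_0\boxplus\mu$, there are analytic functions $\omega,\omega'$ on the upper half-plane, with imaginary parts at least $\operatorname{Im}z$, such that

$$G(z)=\int\frac{d\nu_0(x)}{\omega-x}=\int\frac{d\mu(x)}{\omega'-x},\qquad\omega+\omega'=z+\frac1G .$$

Write $\omega=\xi+1/\xi$ with $|\xi|<1$ and $\operatorname{Im}\xi<0$. Then

$$1/G=1/\xi-\xi,\qquad\omega'=z-2\xi. \tag{13}$$

**Proposition 3.** *In the Anderson model, $\gamma(\epsilon)\le4\gamma_\infty(\epsilon)$.*

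*Proof.* By monotone convergence it suffices to work at $z=\epsilon+i\eta$. Put

$$\tau=\frac1{G\,(\omega'-V)},\qquad e=\frac{1-|\xi|^2}2 .$$

Then $\langle\tau\rangle=1$, which is the CPA condition. Taking the imaginary part of $G=\langle(\omega'-V)^{-1}\rangle$ and using (13), we find

$$\langle|\tau|^2\rangle=\frac{\operatorname{Im}(1/G)}{\operatorname{Im}\omega'}\le\frac{1+|\xi|^{-2}}2 .$$

Thus $r=\xi(1-\tau)$ satisfies $\langle r\rangle=0$ and $\langle|r|^2\rangle\le e$. Also $\langle|\xi\tau|^2\rangle\le1-e$.

By (13), the $z$-derivative of $\langle\log(z-2\xi-V)\rangle-\log(1-\xi^2)$ is $G$. The real part of this function is $\log|z|+o(1)$ as $z\to i\infty$, so it equals $\gamma_\infty$. With Jensen's inequality,

$$\gamma_\infty(z)=-\langle\log|\xi\tau|\rangle\ge-\tfrac12\log(1-e). \tag{14}$$

Let $\psi_{j+1}=(z-V_j)\psi_j-\psi_{j-1}$ with $\psi_0=0$ and $\psi_1=1$, so that $\psi_{N+1}=\det(z-H_N)$. Introduce the wave amplitudes of the effective medium,

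$$A_j=\psi_j-\xi\psi_{j-1},\qquad B_j=\psi_{j-1}-\xi\psi_j .$$

We have $A_j+\xi B_j=(1-\xi^2)\psi_j$ and $z-V_j=2\xi+(1-\xi^2)/(\xi\tau_j)$. The recursion becomes

$$\xi\tau_jA_{j+1}=A_j+r_jB_j,\qquad\xi\tau_jB_{j+1}=\xi^2B_j-r_j(A_j+2\xi B_j).$$

Average the sum of the squared moduli over $V_j$. The terms linear in $r_j$ vanish, and the result is at most

$$|A_j|^2+|\xi|^4|B_j|^2+e\big(|B_j|^2+|A_j+2\xi B_j|^2\big)\le(1+3e)\big(|A_j|^2+|B_j|^2\big).$$

Here we used $4|\xi A_jB_j|\le2|A_j|^2+2|B_j|^2$ and $|\xi|^4+4e|\xi|^2\le1$.

Iterating this bound and applying Jensen's inequality and (14), we obtain

$$\gamma(z)\le\gamma_\infty(z)+\tfrac12\log(1+3e).$$

Since $1+3e\le(1-e)^{-3}$, the last term is at most $3\gamma_\infty(z)$. ∎

*Proof of Theorem 1.* The middle inequality in (2) is Proposition 3.

For the last inequality, we recall why the density of states of the rotated model tends weakly to $\nu_\infty$ as $n\to\infty$ [4]. Let $\mu$ first have compact support. The $V_j$ are then asymptotically free [5]. If $u$ is a Haar unitary free from an element $v$ of law $\mu$, the elements $u^jvu^{-j}$ are free copies of $v$, and words of nonzero total degree in $u$ have trace zero. The expansion in closed paths therefore shows that the moments converge to those of $u+u^*+v$, whose law is $\nu_\infty$. General $\mu$ follows by truncation, the rank inequality, and weak continuity of $\boxplus$ [29].

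Let $b$ be a centre at scale $y$, and let $0<\eta<y$. The function $\log|\epsilon+i\eta-x|$ is continuous and bounded below. Proposition 1 for the smoothed rotated model, together with (5), thus gives in the limit $n\to\infty$

$$\gamma_\infty(\epsilon+i\eta)\le10\Big(D(\epsilon-b,y-\eta)+q(b,y)+2\log\frac y{y-\eta}\Big).$$

Letting $\eta\to0$ proves $\gamma_\infty\le10\Gamma$.

For the first inequality, apply Proposition 2 to the smoothed Anderson model, whose function $Q$ we call $Q_\eta$. Let $y\le1$ be the resulting scale, and let $b$ minimize $q_\eta(\cdot,y)$. Since $Q_\eta(y)$ is an average of $q_\eta(\cdot,y)$, we have $q_\eta(b,y)\le Q_\eta(y)$. If $\mu$ is symmetric we take $b=0$ instead. Then $q_\eta(0,y)\le2Q_\eta(y)$, because $|x-x'|\ge|x|$ with conditional probability at least $1/2$.

In both cases $b$ is a centre of $\mu$ at scale $y+\eta$, and by (5)

$$D(\epsilon-b,y+\eta)+q(b,y+\eta)\le C\gamma(\epsilon+i\eta)+\sqrt{2\eta+\eta^2}.$$

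Letting $\eta\to0$ gives $\Gamma\le C\gamma$. In the symmetric case it gives $\Gamma\le\Gamma_0\le C\gamma$.

Finally, the right side of (3) is $Q(1)$. The same application of Proposition 2 gives $Q(1)\le Q_\eta(y)\le C\gamma(\epsilon+i\eta)$, and hence the lower bound in (3). For the upper bound, let $\epsilon=b$ minimize $q(\cdot,1)$. Since $D(0,1)=0$, we get $\gamma(b)\le10Q(1)$. ∎

*Proof of Theorem 2.* In the Gaussian model, $0$ is a centre at every scale, and Jensen's inequality gives $q(0,y)\le\log(1+2\sigma^2/y^2)\le2Q(y)$. Propositions 1 and 2 show that $\gamma$ is comparable to the last expression in (4).

For the semicircle law, $q(0,y)\asymp\log(1+\sigma^2/y^2)$. So $\gamma_\infty$ is comparable to the same expression by Theorem 1.

It remains to treat $\kappa$. For the semicircle law $\omega=z-\sigma^2G$. The derivative of $-\log\xi+\sigma^2G^2/2$ is then $G$, and comparison at $i\infty$ gives

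$$\gamma_\infty=\kappa+\tfrac12\sigma^2\operatorname{Re}G^2 .$$

The imaginary part of $\omega=z-\sigma^2G$ yields

$$\sigma^2|G|^2\le\frac{\operatorname{Im}\omega}{\operatorname{Im}(1/G)}=\tanh\kappa .$$

Hence $\kappa/2\le\gamma_\infty\le3\kappa/2$ in the upper half-plane, and in the limit on the real axis. ∎

## 6. Dependence on the noise intensity.

**Theorem 3.** *Consider two Anderson models with symmetric laws $\mu,\mu'$ of finite logarithmic moment and decay coefficients $\gamma,\gamma'$.*

*(a) If $\mu'(|x|>t)\ge\mu(|x|>t)$ for all $t$, and $|\epsilon'|\ge|\epsilon|$, then $\gamma'(\epsilon')\ge c\,\gamma(\epsilon)$.*

*(b) One cannot take $c=1$ in (a), even if $\mu'$ is a dilation of $\mu$ and $\epsilon=\epsilon'=1$.*

*(c) If the characteristic functions satisfy $\hat\mu'\le\hat\mu$ everywhere, then $\gamma'(0)\ge\gamma(0)$.*

*(d) If $\mu,\mu'$ are Gaussian with variances $0<t<t'$, then at every energy $t/t'\le\gamma'/\gamma\le t'/t$.*

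*Proof.* (a) The functional $\Gamma_0$ is nondecreasing in $|\epsilon|$ and in the tails of $\mu$. Apply Theorem 1.

(b) Let $V$ be uniform on $\{\pm1,\pm\Lambda\}$ with $\Lambda$ large. Let $\gamma_\lambda$ be the Lyapunov exponent for the site energies $\lambda V_j$ at $\epsilon=1$.

The upper left entry of the $N$-step transfer matrix is a polynomial in $\lambda$ of degree $N$, with leading coefficient $\pm\prod V_j$. For every complex $\zeta$ we have $\int_0^1\log|\lambda-\zeta|\,d\lambda>-2$. Factoring the polynomial and using bounded convergence, we get

$$\int_0^1\gamma_\lambda\,d\lambda\ge\tfrac12\log\Lambda-2 .$$

On the other hand, the matrices $T(u)=\begin{pmatrix}u&-1\\1&0\end{pmatrix}$ satisfy $T(u)T(0)T(u')=-T(u+u')$. At $\lambda=1$, the pattern $|V_1|=|V_3|=\Lambda$, $V_2=1$ therefore loses a factor $\Lambda$. It has probability $1/16$. Bounding the exponent by the three-step average gives

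$$\gamma_1\le\tfrac13\big(\tfrac32-\tfrac1{16}\big)\log\Lambda+C .$$

For large $\Lambda$, it follows that $\gamma_\lambda>\gamma_1$ for some $\lambda\in(0,1)$.

(c), (d) Cauchy smoothing preserves the hypothesis of (c), so we may assume that both models are regular. Take independent stationary variables $(m,Y)$ and $(m',Y')$ for them. As in (9),

$$\gamma+\gamma'=\langle\log|Y-Y'|\rangle-\langle\log|m-m'|\rangle .$$

The identity $|Y-1/Y'|/|Y'-1/Y|=|Y/Y'|$ gives similarly

$$\gamma-\gamma'=\langle\log|Y-m'|\rangle-\langle\log|Y'-m|\rangle .$$

Put $w(k)=\langle e^{ik(\epsilon-V)}\rangle$ and $\phi(k)=\langle e^{-ikm}\rangle$, and define $w',\phi'$ likewise. The formula $\log|x+is|-\log s=\int_0^\infty e^{-sk}(1-\cos kx)\,dk/k$ turns the two identities into

$$\gamma+\gamma'=\operatorname{Re}\int_0^\infty(1-w\overline{w'})\,\phi\,\overline{\phi'}\,\frac{dk}k,\qquad\gamma-\gamma'=\operatorname{Re}\int_0^\infty(w'-w)\,\phi\,\phi'\,\frac{dk}k . \tag{15}$$

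Here the real part is taken under the integral, a factor $e^{-sk}$ is inserted, and $s\downarrow0$. For identical models, monotone convergence gives

$$2\gamma=\int_0^\infty(1-|w|^2)\,|\phi|^2\,\frac{dk}k . \tag{16}$$

In (c) all four functions are real. Adding the identities (15), we get

$$2\gamma=\int_0^\infty(1-w)(1+w')\,\phi\,\phi'\,\frac{dk}k .$$

Since $w'\le w$, we have $(1-w)^2(1+w')^2\le(1-w^2)(1-w'^2)$. The Cauchy–Schwarz inequality and (16) give $\gamma\le\sqrt{\gamma\gamma'}$, which proves (c).

In (d), put $x=tk^2/2$ and $x'=t'k^2/2$. Convexity of $\log(\sinh x/x)$ gives

$$\frac{|1-w\overline{w'}|}{\sqrt{(1-|w|^2)(1-|w'|^2)}}=\frac{\sinh\frac{x+x'}2}{\sqrt{\sinh x\,\sinh x'}}\le\frac{t+t'}{2\sqrt{tt'}} .$$

By the first identity in (15), Cauchy–Schwarz and (16),

$$\frac{\gamma+\gamma'}{\sqrt{\gamma\gamma'}}\le\frac{t+t'}{\sqrt{tt'}} .$$

This is equivalent to (d). ∎

## 7. Conclusions

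The addition law for Blue's function is exact for infinitely many orbitals. We have shown that it also gives the localization length of the one-orbital chain up to an absolute factor, at all energies and for all site laws with a finite logarithmic moment. The functional $\Gamma$ makes the common order of magnitude explicit. Equation (3) gives Furstenberg's positivity theorem for this model a quantitative form of optimal order. For Gaussian site matrices, the exponent plotted in [1] has the order of the mean Lyapunov exponent for every $n$.

The assertion that noise increases $\gamma$ is false if it is read as exact monotonicity. For symmetric one-orbital laws it is true up to an absolute factor. At the band centre it is exactly true whenever the added noise lowers the characteristic function, as it does for Gaussian laws.

The lower constant produced by our argument is very small, and the optimal constants are not determined. For $n>1$, our lower bound is proved only for Gaussian matrices, and it does not concern the smallest Lyapunov exponent. We have also not decided whether $\gamma$ is exactly monotone in the Gaussian variance for $0<|\epsilon|\le2$.
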